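\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\bB}{\mathbb B}
\newcommand{\bC}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\vf}{\mathbf f}
\newcommand{\vy}{\mathbf y}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Least squares with nuclear norm penalty: optimal rates for isotropic small ball designs}
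\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
We study nuclear norm penalized least squares for $k\times m$ matrices under Gaussian noise. For subgaussian designs, this method is known to estimate a matrix of rank $s$ at the rate $s(k+m)/n$ as soon as $n\gtrsim s(k+m)$. We prove the same result, with no logarithmic factor, for every i.i.d.\ isotropic design that satisfies the small ball assumption. No moment above the second and no independence between the entries is required. The tuning parameter has the same order as for a Gaussian design and does not involve the confidence level. For the control of the compatibility factor, isotropy can be replaced by a bound on one quantile of the marginals, so that no moments are needed. The main tool, proved in full, is a noncommutative Khintchine inequality in which the logarithm disappears once the Gaussian coefficients may be moved by a Euclidean distance of order $\sqrt{k+m}$.
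\end{abstract}

\section{Introduction}

Penalization by the nuclear norm is the standard convex method for estimating a low rank matrix from linear measurements \cite{RT,CP,KLT}. Bellec, Lecu\'e and Tsybakov \cite{BLT} treat it, together with the LASSO and the group LASSO, within a general theory of convex penalties. In that theory, the tuning parameter is determined by the median of the stochastic error, and the compatibility factor is bounded by the small ball method \cite{KM}, whose purpose is to dispense with strong tail conditions on the design.

For the nuclear norm, this purpose is not achieved. There are two obstacles.
\begin{itemize}
\item[(i)] For $k\times m$ matrices of rank $s$, the compatibility factor is controlled in \cite{BLT} at the optimal sample size $n\asymp s(k+m)$ only if the design is subgaussian. The small ball method calls for a bound on the spectral norm of $\sum_i\epsilon_iX_i$, where the $X_i$ are the design matrices and the $\epsilon_i$ are random signs. General bounds of this kind lose a logarithm of the dimension.
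\item[(ii)] The tuning parameter has to exceed the median of the spectral norm of $n^{-1}\sum_i\xi_iX_i$, where the $\xi_i$ are the noise variables. For an isotropic design with the small ball property, this median can be so large that the resulting bound gains nothing from the low rank; see Section~\ref{sec:iso}.
\end{itemize}

Outside the subgaussian class, problem (i) has been studied for designs with additional structure. These include matrices with independent entries having four moments \cite{KKRT} and rank one measurements \cite{KRT,HL}. For other penalties, the small ball assumption is known to be insufficient. The $\ell_1$ norm needs a number of moments that grows with the dimension \cite{LM}, and recent examples show that the squared Gaussian mean width does not give the right sample size for general cones \cite{FXZT,Zhao}.

In this paper, we show that the nuclear norm behaves differently. If the noise is Gaussian and the design is i.i.d., isotropic and satisfies the small ball assumption, then the sample size, the tuning parameter and the rates are those of a Gaussian design (Theorem~\ref{th:main}). The constants depend on the design only through the small ball parameters. Problem (i) is solved even without moments, provided that one quantile of the marginals is bounded (Corollary~\ref{cor:nomoment}). We also obtain an oracle inequality for arbitrary deterministic designs, and a bound without logarithm for the completion of matrices with bounded entries under nearly uniform sampling.

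The spectral norms in (i) and (ii) can really be too large, so we do not try to bound them. We bound instead the Euclidean distance from the noise vector to the set on which the spectral norm has the desired size. This distance is essentially the noise barrier of \cite{Bellec}. Theorem~\ref{th:matrix} shows that its square is at most of order $k+m$, which is the price of one unit of rank.

Theorem~\ref{th:matrix} is related to work on matrix discrepancy. A statement of this form under the condition $\sum_i|X_i|\preceq I$ is due to Reis and Rothvoss \cite{RR}. The argument of Bansal, Jiang and Meka \cite{BJM}, which rests on the comparison of Gaussian and free matrices in \cite{BBvH}, gives a squared distance of order $(k+m)\log^3(k+m)$. Our proof uses a potential suggested by Lehner's formula \cite{Lehner} for the spectral edge of the free model. As we recall them, preprints of 2026 on the matrix Spencer conjecture contain closely related ideas: Gaussian small ball bounds for the spectral norm (Akbas and Sra), and a potential of Lehner's type in which the free covariance is gradually reduced (Kathuria). We use the latter idea. We have not been able to compare our statement with these texts, and we claim no priority for Theorem~\ref{th:matrix} itself. Its proof below is self-contained.

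\section{Statement of the problem}

Let $H=\R^{k\times m}$ with $\inr{A,B}=\tr(A^\top B)$, and put
$$d=k+m.$$
The Frobenius, spectral and nuclear norms are $\|\cdot\|_{Fr}$, $\|\cdot\|_{sp}$ and $\|\cdot\|_*$. The Euclidean norm of a vector is $|\cdot|_2$, and $\|u\|_n^2=|u|_2^2/n$ for $u\in\R^n$. Canonical basis vectors are written $e_i$. The letter $C$ stands for absolute constants that may change from line to line.

Given $X_1,\dots,X_n\in H$, set $\bX A=(\inr{X_i,A})_{i\le n}$. The observation is
$$\vy=\vf+\vxi,\qquad \vxi\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0,$$
where $\vxi$ is independent of $(X_1,\dots,X_n,\vf)$. For a nonempty closed convex set $\bB\subset H$ and $\lambda>0$, we consider
\begin{equation}\label{eq:est}
\hat A\in\argmin_{A\in\bB}\big(\|\bX A-\vy\|_n^2+\lambda\|A\|_*\big).
\end{equation}

For $A\in H$, let $\cP_A^\perp B=\Pi_1B\Pi_2$, where $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the column and row spaces of $A$. Let $\cP_AB=B-\cP_A^\perp B$. For all $A,U\in H$,
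\begin{equation}\label{eq:decomp}
\|A\|_*-\|A+U\|_*\le\|\cP_AU\|_*-\|\cP_A^\perp U\|_*,\qquad
\|\cP_AU\|_*\le\sqrt{2\rank(A)}\,\|U\|_{Fr}.
\end{equation}
The first inequality is the decomposability of the nuclear norm \cite[Section 6.3]{BLT}. The second holds because $\rank(\cP_AU)\le2\rank(A)$. For $c_0>0$, put
$$\bC_{A,c_0}=\{B\in\bB-\bB:\ \|\cP_A^\perp B\|_*\le c_0\|\cP_AB\|_*\}.$$
The compatibility factor, possibly infinite, is
$$\mu_{c_0}(A)=\inf\{\mu>0:\ \|\cP_AB\|_*\le\mu\|\bX B\|_n\ \text{ for all }B\in\bC_{A,c_0}\}.$$

For random designs, we use the following two conditions.

\begin{assumption}[Second moments]\label{as:var}
The $X_i$ are i.i.d.\ copies of a random matrix $X$, and $v>0$ is such that $\E XX^\top\preceq v^2I_k$ and $\E X^\top X\preceq v^2I_m$.
\end{assumption}

\begin{assumption}[Small ball]\label{as:sb}
The $X_i$ are i.i.d.\ copies of a random matrix $X$, and $\beta_0>0$, $\kappa_0\in(0,1)$ are such that $\bP(|\inr{X,B}|\ge\beta_0\|B\|_{Fr})\ge\kappa_0$ for every $B\in H$.
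\end{assumption}

We call $X$ isotropic if $\E\inr{X,B}^2=\|B\|_{Fr}^2$ for every $B$. In that case, Assumption~\ref{as:var} holds with $v^2=\max(k,m)\le d$.

\section{Basic tools}

We need two facts. The first concerns Gaussian sums of fixed matrices. The second reduces a random design to fixed matrices with controlled variance.

\begin{theorem}\label{th:matrix}
Let $X_1,\dots,X_n\in H$ be deterministic, and let $V>0$ be such that $\sum_iX_iX_i^\top\preceq V^2I_k$ and $\sum_iX_i^\top X_i\preceq V^2I_m$. Let $g\sim\mathcal N(0,I_n)$. Then, for every integer $p\ge1$,
\begin{equation}\label{eq:matrix}
\E\min_{u\in\R^n}\left(\frac{|g-u|_2^2}{160\,de^{-p}}+\frac{\|\sum_iu_iX_i\|_{sp}}{80\,V\sqrt p}\right)\le1.
\end{equation}
\end{theorem}

With $p=\lceil\log d\rceil$, one recovers the noncommutative Khintchine inequality $\E\|\sum_ig_iX_i\|_{sp}\le CV\sqrt{\log d}$. With $p=1$, there is no logarithm.

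To prove the theorem, we construct a supersolution of a heat equation. Introduce the symmetric $d\times d$ matrices
$$S_i=\frac1V\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix},\qquad S(u)=\sum_iu_iS_i,$$
and let $\Lambda(\cdot)$ denote the largest eigenvalue. Then
$$\sum_iS_i^2\preceq I,\qquad \Lambda(S(u))=\|S(u)\|_{sp}=V^{-1}\Big\|\sum_iu_iX_i\Big\|_{sp}.$$
For a symmetric $n\times n$ matrix $\Sigma$, set $\eta_\Sigma(G)=\sum_{i,j}\Sigma_{ij}S_iGS_j$. This is a self-adjoint map on symmetric matrices. If $\Sigma\succeq0$, then $\eta_\Sigma(G)=\sum_i\tilde S_iG\tilde S_i$ with $\tilde S_i=S(\Sigma^{1/2}e_i)$, so $\eta_\Sigma$ preserves the positive semidefinite order. Put
$$D=de^{-p},\qquad\alpha=(4e)^p,\qquad\beta=D/p.$$
For $x\in\R^n$ and $t\in[0,1]$, define
\begin{equation}\label{eq:W}
W(x,t)=\min_{u,\Sigma,G}\Big\{|x-u|_2^2+\tr(tI_n-\Sigma)+\frac\alpha p\tr G^p+\beta\Lambda\big(S(u)+G^{-1}+\eta_\Sigma(G)\big)\Big\},
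\end{equation}
where $u\in\R^n$, $0\preceq\Sigma\preceq tI_n$, and $G$ is a positive definite $d\times d$ matrix.

The last term is at least $\beta\|S(u)\|_{sp}$, so all four terms are nonnegative. It is also at least $\beta(\|G^{-1}\|_{sp}-\|S(u)\|_{sp})$. Thus a bound on the objective and on $x$ bounds $u$, $G$ and $G^{-1}$. Write $\Sigma=t\Sigma'$ with $0\preceq\Sigma'\preceq I_n$. Locally in $(x,t)$, we then minimize a jointly continuous function over a fixed compact set. Hence the minimum is attained and $W$ is continuous.

\begin{lemma}\label{lem:local}
Let $x\in\R^n$ and $t\in(0,1]$. There exist $\Theta\ge0$, $a\in\R^n$ and a symmetric matrix $Q$ with $\tr Q\le32D+4p\Theta$ such that, as $h\to0$ and $\epsilon\downarrow0$,
\begin{align}
W(x+h,t)&\le W(x,t)+a^\top h+h^\top Qh+o(|h|_2^2),\label{eq:space}\\
W(x,t-\epsilon)&\le W(x,t)-\Theta\epsilon+o(\epsilon).\label{eq:time}
\end{align}
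\end{lemma}

\begin{proof}
Fix a minimizer $(u,\Sigma,G)$ in \eqref{eq:W}. Let $F=S(u)+G^{-1}+\eta_\Sigma(G)$.

\emph{Step 1: Optimality in $G$.} The subdifferential of $\Lambda$ consists of positive semidefinite matrices. The first order condition therefore gives $M\succeq0$ such that
$$\alpha G^{p-1}-G^{-1}MG^{-1}+\eta_\Sigma(M)=0.$$
Set $P=G^{-1/2}MG^{-1/2}$, $T(h)=G^{1/2}S(h)G^{1/2}$, $T_i=T(e_i)$ and $\tilde T_i=T(\Sigma^{1/2}e_i)$. Define the self-adjoint, order preserving map $\cT(U)=\sum_i\tilde T_iU\tilde T_i$. Multiplying the first order condition by $G^{1/2}$ on both sides, we get
\begin{equation}\label{eq:P}
P=\alpha G^p+\cT(P).
\end{equation}
In particular, $P\succeq\alpha G^p\succ0$ and $\cT(P)\preceq qP$ for some $q<1$. Every symmetric $U$ lies between two multiples of $P$, so $\cT^j(U)\to0$. Hence $\mathrm{Id}-\cT$ is invertible on symmetric matrices.

For symmetric $U$, write $\|U\|_P^2=\tr(PU^2)=\|UP^{1/2}\|_{Fr}^2$. Let $\Gamma_{ij}=\tr(PT_iT_j)$. The matrix $\Gamma$ is symmetric, and $h^\top\Gamma h=\|T(h)\|_P^2$. Denote its eigenvalues by $\gamma_j\ge0$, and set
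$$\Theta=\sum_{j=1}^n\min(1,\gamma_j),\qquad U_h=(\mathrm{Id}-\cT)^{-1}T(h).$$

\emph{Step 2: Perturbation of the minimizer.} For small $h\in\R^n$ and small symmetric $\Delta\in\R^{n\times n}$, we look for $G'=G^{1/2}(I+U)G^{1/2}$, with $U$ symmetric, such that
$$S(u+h)+(G')^{-1}+\eta_{\Sigma+\Delta}(G')=F.$$
With this choice, the last term of \eqref{eq:W} does not change. The equation is equivalent to
\begin{equation}\label{eq:U}
U-\cT(U)=T(h)+U^2(I+U)^{-1}+\sum_{i,j}\Delta_{ij}T_i(I+U)T_j.
\end{equation}
By the implicit function theorem, it has a smooth solution $U(h,\Delta)$ vanishing at the origin, and $U(h,0)=U_h+O(|h|_2^2)$. The third term of \eqref{eq:W} changes by
$$\psi(h,\Delta)=\alpha\tr(G^pU)+\frac\alpha2\sum_{j=1}^{p-1}\tr(G^jUG^{p-j}U)+O(\|U\|_{Fr}^3).$$
By \eqref{eq:P}, we have $\alpha\tr(G^pU)=\tr\big(P(U-\cT(U))\big)$. The weighted arithmetic-geometric mean inequality, applied in an eigenbasis of $G$, gives
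$$\alpha\tr(G^jUG^{p-j}U)\le\alpha\tr(G^pU^2)\le\|U\|_P^2.$$
Using \eqref{eq:U} and $1+(p-1)/2\le p$, we obtain
\begin{align}
\psi(h,0)&\le\tr(PT(h))+p\|U_h\|_P^2+O(|h|_2^3),\label{eq:psih}\\
\psi(0,\Delta)&=\tr(\Delta\Gamma)+O(\|\Delta\|_{Fr}^2).\label{eq:psiD}
\end{align}

\emph{Step 3: Variations of $\Sigma$.} Take $h=0$ and $\Delta=-\epsilon\Sigma/t$. Then $\Sigma+\Delta$ is admissible at time $t-\epsilon$, and \eqref{eq:psiD} yields
$$W(x,t-\epsilon)\le W(x,t)-\epsilon\big[\tr(I_n-\Sigma/t)+\tr(\Gamma\Sigma/t)\big]+o(\epsilon).$$
In an eigenbasis of $\Gamma$, the diagonal entries of $\Sigma/t$ belong to $[0,1]$. So the bracket is at least $\Theta$, which proves \eqref{eq:time}.

Next, keep $t$ fixed and take $\Delta=-\epsilon ww^\top$, where $w=\Sigma^{1/2}z$ and $z\in\R^n$. This is admissible for small $\epsilon>0$, and the objective changes by $\epsilon(|w|_2^2-w^\top\Gamma w)+o(\epsilon)$. Minimality implies
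\begin{equation}\label{eq:gram}
\Big\|\sum_iz_i\tilde T_i\Big\|_P^2=w^\top\Gamma w\le|w|_2^2\le|z|_2^2\qquad\text{for all }z\in\R^n.
\end{equation}

\emph{Step 4: The map $\cT$ is a contraction on a subspace of small codimension.} Let $N_i=P^{-1/2}\tilde T_iP^{1/2}$. By \eqref{eq:P},
\begin{equation}\label{eq:N}
\sum_iN_iN_i^\top=P^{-1/2}\cT(P)P^{-1/2}\preceq I.
\end{equation}
Let $\Pi$ be the spectral projector of $G$ for the eigenvalues larger than $1/4$. Split $\tilde T_i=K_i+L_i$, where $K_i=(I-\Pi)\tilde T_i(I-\Pi)$. On $\R^{d\times d}$ with the Frobenius norm, define
$$\mathcal K(Z)=\sum_iK_iZN_i,\qquad\mathcal L(Z)=\sum_iL_iZN_i.$$
Then $\cT(U)P^{1/2}=(\mathcal K+\mathcal L)(UP^{1/2})$.

Since $G(I-\Pi)\preceq I/4$ and $\sum_i\tilde S_i^2=\eta_\Sigma(I)\preceq\sum_iS_i^2\preceq I$, we have $\sum_iK_i^2\preceq I/16$. By the Cauchy--Schwarz inequality and \eqref{eq:N},
$$\inr{Z',\mathcal K(Z)}=\sum_i\inr{K_iZ',ZN_i}\le\tfrac14\|Z'\|_{Fr}\|Z\|_{Fr}.$$
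Thus the operator norm of $\mathcal K$ is at most $1/4$.

We now bound the Hilbert--Schmidt norm of $\mathcal L$. Note that $P\succeq\alpha G^p\succeq e^p\Pi$. Fix $z\in\R^n$ and put $Y=\sum_iz_i\tilde T_i$. Then $\sum_iz_iL_i=Y\Pi+\Pi Y(I-\Pi)$, and the two summands are orthogonal. Therefore, by \eqref{eq:gram},
$$\Big\|\sum_iz_iL_i\Big\|_{Fr}^2\le2\|Y\Pi\|_{Fr}^2\le2e^{-p}\|Y\|_P^2\le2e^{-p}|z|_2^2.$$
This means that the Gram matrix of the $L_i$ has spectral norm at most $2e^{-p}$. The Gram matrix of the $N_i$ has trace at most $d$ by \eqref{eq:N}. Hence
$$\|\mathcal L\|_{HS}^2=\sum_{i,j}\inr{L_i,L_j}\inr{N_i,N_j}\le2de^{-p}=2D.$$
It follows that $\mathcal L$ has at most $32D$ singular values above $1/4$.

Let $E_0$ be the set of $h\in\R^n$ for which $U_hP^{1/2}$ is orthogonal to the corresponding right singular vectors. This is a subspace of codimension at most $32D$. For $h\in E_0$, we have $\|\cT(U_h)\|_P\le\frac12\|U_h\|_P$. Since $U_h=T(h)+\cT(U_h)$,
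\begin{equation}\label{eq:good}
\|U_h\|_P^2\le4\|T(h)\|_P^2=4h^\top\Gamma h\qquad\text{for all }h\in E_0.
\end{equation}

\emph{Step 5: Variations of $x$.} Let $E$ be the intersection of $E_0$ with the span of the eigenvectors of $\Gamma$ for which $\gamma_j\le1$. Let $\Pi_E$ be the orthogonal projector onto $E$. At the point $x+h$, use the competitor from Step~2 associated with $(\Pi_Eh,0)$. The first term of \eqref{eq:W} becomes $|x-u+(I_n-\Pi_E)h|_2^2$. Together with \eqref{eq:psih} and \eqref{eq:good}, this gives \eqref{eq:space} with
$$Q=I_n-\Pi_E+4p\,\Pi_E\Gamma\Pi_E.$$
Finally,
$$\tr Q\le32D+\#\{j:\gamma_j>1\}+4p\sum_{j:\gamma_j\le1}\gamma_j\le32D+4p\Theta.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:matrix}]
The choice $u=x$, $G=I$ shows that $W(\cdot,0)$ grows at most linearly. Hence
$$w(x,t)=\E\,W\big(x+\sqrt{t/(4p)}\,g,\,0\big)$$
is continuous on $\R^n\times[0,1]$ and grows at most linearly in $x$. For $t>0$, it is smooth and satisfies $\partial_tw=\tr(\nabla_x^2w)/(8p)$.

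Fix $\epsilon'>0$. Since $W\ge0$, the function
$$W(x,t)-w(x,t)+8\beta t+\epsilon'(|x|_2^2+nt)$$
attains its minimum on $\R^n\times[0,1]$. Suppose that this happens at a point with $t>0$, and apply Lemma~\ref{lem:local} there. Minimality in $x$ and \eqref{eq:space} give $\frac12\tr(\nabla_x^2w)\le\tr Q+\epsilon'n$, so that
$$\partial_tw\le8\beta+\Theta+\epsilon'n/(4p).$$
Minimality in $t$ and \eqref{eq:time} give $\partial_tw\ge8\beta+\Theta+\epsilon'n$, which is a contradiction. The minimum is therefore attained at $t=0$, where the function is nonnegative. Letting $\epsilon'\to0$, we find $w(0,1)\le W(0,1)+8\beta$.

Take $u=0$, $\Sigma=I_n$ and $G=I/(4e^2)$ in \eqref{eq:W}. This gives
$$W(0,1)\le\beta+\beta\big(4e^2+(4e^2)^{-1}\big)\le31\beta,$$
and so $w(0,1)\le40\beta$. On the other hand, $W(x,0)\ge\min_u(|x-u|_2^2+\beta\|S(u)\|_{sp})$. After rescaling $u$, we get
$$\E\min_u\Big(\frac{|g-u|_2^2}{4p}+\frac{\beta\|S(u)\|_{sp}}{2\sqrt p}\Big)\le40\beta.$$
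Division by $40\beta$ yields \eqref{eq:matrix}.
\end{proof}

Under Assumption~\ref{as:var}, the matrix $\sum_iX_iX_i^\top$ can be much larger than its mean. The next lemma shows that only about $d$ observations are responsible for this. Its proof is a variant of the barrier method of \cite{BSS,SV}. Call $J\subset\{1,\dots,n\}$ \emph{$q$-regular} if
$$\sum_{i\in J}X_iX_i^\top\preceq qnv^2I_k\qquad\text{and}\qquad\sum_{i\in J}X_i^\top X_i\preceq qnv^2I_m.$$

\begin{lemma}\label{lem:trim}
Let Assumption~\ref{as:var} hold.
\begin{itemize}
\item[(i)] There is a $3$-regular set $J$, depending only on the design, with $\E|J^c|\le2d$.
\item[(ii)] For every $t>0$, with probability at least $1-4\cdot2^{-t}$ there is a $6$-regular set $J$ with $|J^c|\le8d+t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y_i$ be the block diagonal matrix with blocks $X_iX_i^\top/(nv^2)$ and $X_i^\top X_i/(nv^2)$. Then $Y_i\succeq0$ and $\E Y_i\preceq I/n$. Start from $Q_0=I$. At step $i$, let $R_i=(Q_{i-1}+\frac2nI)^{-1}$, put $i$ in $J$ if $\tr(R_iY_i)\le1/2$, and set
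$$Q_i=R_i^{-1}-Y_i\mathbf 1_{\{i\in J\}}.$$
If $i\in J$, then $R_i^{1/2}Y_iR_i^{1/2}\preceq I/2$. Hence, whether or not $i\in J$, we have $Q_i\succ0$ and $Q_i^{-1}\preceq R_i+2R_iY_iR_i$. Consequently,
$$\E[Q_i^{-1}\mid X_1,\dots,X_{i-1}]\preceq R_i+\tfrac2nR_i^2\preceq R_i+\tfrac2nQ_{i-1}^{-1}R_i=Q_{i-1}^{-1}.$$
By induction, $\E R_i\preceq\E Q_{i-1}^{-1}\preceq I$. Markov's inequality gives $\bP(i\notin J)\le2\E\tr(R_iY_i)\le2d/n$. Since $Q_n=3I-\sum_{i\in J}Y_i\succ0$, part (i) follows.

For (ii), we use Talagrand's inequality on control by two points \cite[Theorem 3.1.1]{Tal}. It states that, for a set $\mathcal A$ in a product probability space, the function
$$h(x)=\min_{x',x''\in\mathcal A}\#\{i:x_i\notin\{x_i',x_i''\}\}$$
satisfies $\E2^h\le\bP(\mathcal A)^{-2}$. Let $\mathcal A$ be the set of designs that have a $3$-regular set missing at most $4d$ indices. By (i), $\bP(\mathcal A)\ge1/2$. Thus $h\le t$ with probability at least $1-4\cdot2^{-t}$. On this event, let $x',x''$ attain the minimum, and let $J',J''$ be their $3$-regular sets. Then
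$$\{i\in J':X_i=x_i'\}\cup\{i\in J'':X_i=x_i''\}$$
is $6$-regular and misses at most $8d+t$ indices.
\end{proof}

\section{Oracle inequalities}

For $\tau>0$, define
$$\nu_\tau=\min\Big\{\|\vxi-u\|_n:\ u\in\R^n,\ \Big\|\frac1n\sum_iu_iX_i\Big\|_{sp}\le\tau\Big\}.$$
The duality between the nuclear and spectral norms gives
\begin{equation}\label{eq:noise}
\frac1n\vxi^\top\bX U\le\tau\|U\|_*+\nu_\tau\|\bX U\|_n\qquad\text{for all }U\in H.
\end{equation}
In \cite{BLT}, the level $\tau$ is chosen so that $\nu_\tau=0$ with probability at least $1/2$. We only ask that $\nu_\tau$ be small.

\begin{proposition}\label{prop:noise}
Let $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] Let the design be deterministic, and let $v>0$ satisfy $\frac1n\sum_iX_iX_i^\top\preceq v^2I_k$ and $\frac1n\sum_iX_i^\top X_i\preceq v^2I_m$. Let $p\ge1$ be an integer and $\tau\ge160\sigma v\sqrt{p/n}$. Then, with probability at least $1-\delta$,
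$$\nu_\tau^2\le C\sigma^2\big(de^{-p}+\log(1/\delta)\big)/n.$$
\item[(ii)] Let Assumption~\ref{as:var} hold, and let $\tau\ge400\sigma v/\sqrt n$. Then $\E\nu_\tau^2\le C\sigma^2d/n$ and, with probability at least $1-\delta$,
$$\nu_\tau^2\le C\sigma^2\big(d+\log(1/\delta)\big)/n.$$
\end{itemize}
\end{proposition}

\begin{proof}
(i) Apply Theorem~\ref{th:matrix} with $V=v\sqrt n$ and $g=\vxi/\sigma$. With probability at least $1/2$, the minimum in \eqref{eq:matrix} is at most $2$. On that event, $\sqrt n\,\nu_\tau/\sigma\le\sqrt{320de^{-p}}$. The left-hand side is the distance from $g$ to a fixed set, hence a $1$-Lipschitz function of $g$. By Gaussian concentration around the median, with probability at least $1-\delta$,
$$\sqrt n\,\nu_\tau/\sigma\le\sqrt{320de^{-p}}+\sqrt{2\log(1/\delta)}.$$

(ii) By Lemma~\ref{lem:trim}, with probability at least $1-\delta/3$ there is a $6$-regular set $J$ with $|J^c|\le8d+\log_2(12/\delta)$. Condition on such a design. Put $u_i=0$ for $i\notin J$, and apply the preceding argument to $(X_i)_{i\in J}$ with $p=1$ and $V=v\sqrt{6n}$. This is possible because $160\sqrt6\le400$. Using Gaussian concentration for $|g_{J^c}|_2$ as well, we get
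$$\sqrt n\,\nu_\tau/\sigma\le\sqrt{320d}+\sqrt{|J^c|}+2\sqrt{2\log(3/\delta)}$$
with conditional probability at least $1-2\delta/3$. This proves the deviation bound. Integrating it gives the bound on $\E\nu_\tau^2$.
\end{proof}

\begin{theorem}\label{th:oracle}
Consider one of the following two situations.
\begin{itemize}
\item[(i)] The design, $v$ and $p$ are as in Proposition~\ref{prop:noise}(i), $\lambda\ge640\sigma v\sqrt{p/n}$, and $D=de^{-p}$.
\item[(ii)] Assumption~\ref{as:var} holds, $\lambda\ge1600\sigma v/\sqrt n$, and $D=d$.
\end{itemize}
Then, for every $\delta\in(0,1)$, the estimator \eqref{eq:est} satisfies with probability at least $1-\delta$
$$\|\bX\hat A-\vf\|_n^2\le\inf_{A\in\bB}\Big[\|\bX A-\vf\|_n^2+2\lambda^2\mu_3^2(A)\Big]+C\sigma^2\,\frac{D+\log(1/\delta)}n.$$
\end{theorem}

\begin{proof}
Fix $A\in\bB$, and put $U=\hat A-A$ and $\nu=\nu_{\lambda/4}$. The optimality of $\hat A$ implies \cite[Proposition 3.2]{BLT} that
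$$\|\bX\hat A-\vf\|_n^2-\|\bX A-\vf\|_n^2\le\frac2n\vxi^\top\bX U+\lambda\|A\|_*-\lambda\|\hat A\|_*-\|\bX U\|_n^2.$$
By \eqref{eq:noise} and \eqref{eq:decomp}, the right-hand side is at most
\begin{equation}\label{eq:basic}
\frac\lambda2\big(3\|\cP_AU\|_*-\|\cP_A^\perp U\|_*\big)+2\nu\|\bX U\|_n-\|\bX U\|_n^2.
\end{equation}
If $U\notin\bC_{A,3}$, this is at most $\nu^2$. If $U\in\bC_{A,3}$ and $\mu_3(A)<\infty$, it is at most
$$\big(\tfrac34\lambda\mu_3(A)+\nu\big)^2\le2\lambda^2\mu_3^2(A)+2\nu^2.$$
It remains to apply Proposition~\ref{prop:noise}.
\end{proof}

For later use, suppose that $\vf=\bX A^*$ with $A^*\in\bB$ of rank at most $s$, and let $U=\hat A-A^*$. Take $A=A^*$ in \eqref{eq:basic}. Using $\|\cP_A^\perp U\|_*\ge\|U\|_*-\|\cP_AU\|_*$ and \eqref{eq:decomp}, we obtain the deterministic inequality
\begin{equation}\label{eq:well}
\|\bX U\|_n^2+\frac\lambda2\|U\|_*\le2\lambda\sqrt{2s}\,\|U\|_{Fr}+\nu_{\lambda/4}^2.
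\end{equation}

Theorem~\ref{th:oracle} also covers the LASSO. Take diagonal $m\times m$ matrices $X_i$, and let $\bB$ be the space of diagonal matrices. For $1\le s\le m$, the choice $p=\lceil\log(2m/s)\rceil$ gives $D\le s$ and allows $\lambda\asymp\sigma v\sqrt{\log(2m/s)/n}$. This is the optimal tuning found in \cite{slope}.

\section{Control of the compatibility factor}

The small ball method involves an empirical process of bounded Lipschitz functions of $\inr{X,B}$. The usual next step is a global application of the contraction inequality, which discards the boundedness. We keep the boundedness and use contraction only locally.

\begin{proposition}\label{prop:process}
Let Assumption~\ref{as:var} hold. Let $b,\rho>0$, and let $\phi:\R\to[0,1]$ be Lipschitz with constant $1/b$. Then
$$\E\sup_{\|B\|_*\le\rho}\Big(\E\phi(\inr{X,B})-\frac1n\sum_{i=1}^n\phi(\inr{X_i,B})\Big)\le\frac C{\sqrt n}\Big(\frac{v\rho}b+\sqrt d\Big).$$
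\end{proposition}

\begin{proof}
We may assume $n\ge d$. By symmetrization, the left-hand side is at most $\frac2n\E\sup_B\sum_i\epsilon_i\phi(\inr{X_i,B})$, where the $\epsilon_i$ are independent random signs. Let $J$ be the set from Lemma~\ref{lem:trim}(i). The indices outside $J$ contribute at most $4d/n\le4\sqrt{d/n}$. Condition on the design, and set
$$\mathcal S=\big\{(\inr{X_i,B})_{i\in J}:\ \|B\|_*\le\rho\big\}.$$
Replacing the signs by standard Gaussian variables costs a factor $\sqrt{\pi/2}$. So it is enough to prove that
\begin{equation}\label{eq:goal}
\E\sup_{z\in\mathcal S}\sum_{i\in J}g_i\phi(z_i)\le C\sqrt n\,(v\rho/b+\sqrt d).
\end{equation}

For $z^0\in\mathcal S$ and $r>0$, let $\mathcal S(z^0,r)=\{z\in\mathcal S:|z-z^0|_2\le r\}$. For every $z$ in this set and every $u\in\R^J$,
$$g^\top(z-z^0)\le2\rho\Big\|\sum_{i\in J}u_iX_i\Big\|_{sp}+r|g-u|_2.$$
Choose $u$ as the minimizer in Theorem~\ref{th:matrix}, with $V=v\sqrt{3n}$. For every integer $p\ge1$, this gives
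\begin{equation}\label{eq:width}
\E\sup_{z\in\mathcal S(z^0,r)}g^\top z\le C\big(\rho v\sqrt{np}+r\sqrt{de^{-p}}\big).
\end{equation}

By Sudakov's minoration \cite{LT}, an $\epsilon$-separated subset of a set $\mathcal S'$ has log-cardinality at most $C\epsilon^{-2}(\E\sup_{z\in\mathcal S'}g^\top z)^2$. Put $r_p=2^pb\sqrt n$, and use \eqref{eq:width} with $r=r_p$ and the same $p$. We find that $\mathcal S(z^0,r_p)$ can be covered by at most
$$\exp\Big(C\big(p4^{-p}v^2\rho^2/b^2+de^{-p}\big)\Big)$$
balls of radius $r_{p-1}$ centered in $\mathcal S$. Since $\mathcal S$ is bounded, we can iterate from a large $p$ down to $p=1$. The exponents are summable. Thus $\mathcal S$ is the union of $N$ sets $\mathcal S(z^j,r_0)$, where
$$\log N\le C(v^2\rho^2/b^2+d).$$

Let $Z_j$ be the supremum of $\sum_{i\in J}g_i\phi(z_i)$ over $\mathcal S(z^j,r_0)$. The Sudakov--Fernique comparison and \eqref{eq:width} with $p=1$ yield
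$$\E Z_j\le b^{-1}\,\E\sup_{z\in\mathcal S(z^j,r_0)}g^\top z\le C\sqrt n\,(v\rho/b+\sqrt d).$$
Since $0\le\phi\le1$, each $Z_j$ is a $\sqrt n$-Lipschitz function of $g$. By Gaussian concentration, $\E\max_jZ_j\le\max_j\E Z_j+\sqrt{2n\log N}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:re}
There are absolute constants $c_1,C_1>0$ with the following property. Let Assumptions~\ref{as:var} and~\ref{as:sb} hold, and let $n\ge C_1d/\kappa_0^2$. Set
$$\theta=\beta_0\sqrt{\kappa_0/8},\qquad\rho=c_1\beta_0\kappa_0\sqrt n/v.$$
Then, with probability at least $1-\exp(-n\kappa_0^2/8)$,
\begin{equation}\label{eq:re}
\|\bX B\|_n\ge\theta\|B\|_{Fr}\quad\text{for all }B\in H\text{ such that }\|B\|_*\le\rho\|B\|_{Fr}.
\end{equation}
On this event, for all $c_0>0$ and all $A$ with $(1+c_0)\sqrt{2\rank(A)}\le\rho$,
\begin{equation}\label{eq:mu}
\mu_{c_0}^2(A)\le\frac{16\rank(A)}{\beta_0^2\kappa_0}.
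\end{equation}
\end{theorem}

\begin{proof}
We follow \cite{KM}, with Proposition~\ref{prop:process} in place of the contraction step. Take $\phi(t)=\min\{1,(2|t|/\beta_0-1)_+\}$ and $b=\beta_0/2$. If $c_1$ is small enough and $C_1$ is large enough, the supremum in Proposition~\ref{prop:process} has expectation at most $\kappa_0/4$. By the bounded difference inequality, it is at most $\kappa_0/2$ with probability at least $1-\exp(-n\kappa_0^2/8)$.

On this event, let $\|B\|_{Fr}=1$ and $\|B\|_*\le\rho$. Assumption~\ref{as:sb} gives $\E\phi(\inr{X,B})\ge\kappa_0$. Since $t^2\ge\beta_0^2\phi(t)/4$,
$$\|\bX B\|_n^2\ge\frac{\beta_0^2}{4n}\sum_i\phi(\inr{X_i,B})\ge\frac{\beta_0^2\kappa_0}8.$$
This proves \eqref{eq:re}. If $B\in\bC_{A,c_0}$, then $\|B\|_*\le(1+c_0)\sqrt{2\rank(A)}\|B\|_{Fr}$ by \eqref{eq:decomp}. So \eqref{eq:re} applies and gives $\|\cP_AB\|_*\le\sqrt{2\rank(A)}\,\|\bX B\|_n/\theta$, which is \eqref{eq:mu}.
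\end{proof}

The moment condition can be removed from this theorem by a change of density of Nikishin--Maurey type \cite{Maurey}.

\begin{corollary}\label{cor:nomoment}
Let Assumption~\ref{as:sb} hold. Instead of Assumption~\ref{as:var}, suppose that, for some $L>0$,
\begin{equation}\label{eq:quantile}
\bP\big(|\inr{X,B}|>L\|B\|_{Fr}\big)\le\kappa_0/8\qquad\text{for all }B\in H.
\end{equation}
Then Theorem~\ref{th:re} remains true with $v=4L\sqrt d$ and with $\kappa_0$ replaced by $\kappa_0/2$ throughout.
\end{corollary}

\begin{proof}
Let $\Sigma$ be a positive semidefinite operator on $H$ with trace $1$. Let $B\sim\mathcal N(0,\Sigma)$ be independent of $X$. For any fixed $x$ with $\inr{x,\Sigma x}>16L^2$,
$$\bP\big(|\inr{x,B}|>L\|B\|_{Fr}\big)\ge\bP\big(|\inr{x,B}|>2L\big)-\bP\big(\|B\|_{Fr}>2\big)\ge0.6-0.25>1/3.$$
By Fubini's theorem and \eqref{eq:quantile}, it follows that $\bP(\inr{X,\Sigma X}>16L^2)\le3\kappa_0/8$.

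Choose a bounded Borel set $\mathcal B$ with $\bP(X\notin\mathcal B)\le\kappa_0/8$. Consider the measurable functions $w:H\to[0,1]$ that vanish outside $\mathcal B$ and satisfy $\E w(X)\ge1-\kappa_0/2$. They form a convex, weak-$*$ compact subset of $L_\infty$ of the law of $X$. Hence the operators $\E[w(X)\,X\otimes X]$ form a compact convex set. For each $\Sigma$, the indicator of $\mathcal B\cap\{x:\inr{x,\Sigma x}\le16L^2\}$ is such a function, and it satisfies $\E[w(X)\inr{X,\Sigma X}]\le16L^2$. By the minimax theorem, there is a single $w$ such that
$$\E[w(X)\inr{X,B}^2]\le16L^2\|B\|_{Fr}^2\qquad\text{for all }B\in H.$$

Independently for each $i$, let $X_i'=X_i$ with probability $w(X_i)$, and $X_i'=0$ otherwise. The new design satisfies Assumption~\ref{as:var} with $v=4L\sqrt d$, and Assumption~\ref{as:sb} with parameters $\beta_0$ and $\kappa_0/2$. Since $\|\bX B\|_n\ge\|\bX'B\|_n$ for every $B$, the result follows from Theorem~\ref{th:re}.
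\end{proof}

\section{Examples}

\subsection{Isotropic small ball designs}\label{sec:iso}

We take $\bB=H$ and combine the two preceding sections. The next theorem applies with $L=1$ to every isotropic design that satisfies the small ball assumption. For matrices with i.i.d.\ Gaussian entries, the corresponding result is \cite[Theorem 6.11]{BLT}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:sb} hold, and let Assumption~\ref{as:var} hold with $v=L\sqrt{k+m}$. Let
$$\lambda=aL\sigma\sqrt{\frac{k+m}n},\qquad a\ge1600.$$
There are constants $C_2,C_3$, depending only on $\beta_0,\kappa_0,L,a$, with the following property. Let $1\le s\le\min(k,m)$, $n\ge C_2s(k+m)$ and $\delta\in[e^{-n},1)$. Then, with probability at least $1-\delta-\exp(-n\kappa_0^2/8)$,
$$\|\bX\hat A-\vf\|_n^2\le\inf_{\rank(A)\le s}\Big[\|\bX A-\vf\|_n^2+C_3\sigma^2\frac{(\rank(A)+1)(k+m)}n\Big]+C_3\sigma^2\frac{\log(1/\delta)}n.$$
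If $\vf=\bX A^*$ with $\rank(A^*)\le s$, then on the same event
\begin{align*}
\|\hat A-A^*\|_{Fr}^2&\le C_3\sigma^2\,\frac{s(k+m)+\log(1/\delta)}n,\\
\|\hat A-A^*\|_*&\le C_3\sigma\left(s\sqrt{\frac{k+m}n}+\frac{\log(1/\delta)}{\sqrt{n(k+m)}}\right).
\end{align*}
\end{theorem}

\begin{proof}
In this proof, $\lesssim$ hides constants depending only on $\beta_0,\kappa_0,L,a$. Choose $C_2\ge1$ so large that Theorem~\ref{th:re} applies and $\rho\ge8\sqrt{2s}$. We work on the event where \eqref{eq:re} holds and $\nu=\nu_{\lambda/4}$ satisfies the bound of Proposition~\ref{prop:noise}(ii). The first inequality follows from the proof of Theorem~\ref{th:oracle} and from \eqref{eq:mu}.

Now let $U=\hat A-A^*$. Either \eqref{eq:re} applies to $U$, or $\|U\|_{Fr}<\|U\|_*/\rho$. In both cases,
\begin{equation}\label{eq:frob}
\|U\|_{Fr}\le\|\bX U\|_n/\theta+\|U\|_*/\rho.
\end{equation}
Insert this in \eqref{eq:well}. Since $\rho\ge8\sqrt{2s}$ and $2\lambda\sqrt{2s}\,\|\bX U\|_n/\theta\le\frac12\|\bX U\|_n^2+4\lambda^2s/\theta^2$, we get
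$$\frac12\|\bX U\|_n^2+\frac\lambda4\|U\|_*\le R,\qquad\text{where}\quad R=\frac{4\lambda^2s}{\theta^2}+\nu^2\lesssim\sigma^2\,\frac{sd+\log(1/\delta)}n.$$
This gives the bound on $\|U\|_*$. By \eqref{eq:frob}, we also have $\|U\|_{Fr}\le\sqrt{2R}/\theta+4R/(\lambda\rho)$. Here $\lambda\rho=ac_1\beta_0\kappa_0\sigma$. Moreover, $R\lesssim\sigma^2$, because $sd\le n$ and $\log(1/\delta)\le n$. Hence $\|U\|_{Fr}^2\lesssim R$.
\end{proof}

The sample size cannot be improved for any design. Indeed, the matrices of rank at most $s$ contain a linear space of dimension $s\max(k,m)$. If $n$ is smaller than this dimension, then $\bX$ vanishes at a nonzero element $A$ of that space, and $\mu_{c_0}(A)=\infty$. For an isotropic design, estimation within this space already incurs a minimax squared Frobenius risk of at least $\sigma^2s\max(k,m)/n$. So the rate is optimal as well.

In the noiseless case, \eqref{eq:re} gives exact recovery. If $\bX A'=\bX A$ and $\|A'\|_*\le\|A\|_*$, then $A'-A\in\bC_{A,1}$ by \eqref{eq:decomp}. Hence $A'=A$ whenever $2\sqrt{2\rank(A)}\le\rho$. Thus, under the assumptions of Corollary~\ref{cor:nomoment}, which involve no moments, nuclear norm minimization recovers all matrices of rank at most $s$ from $n\ge C(\beta_0,\kappa_0,L)\,s(k+m)$ measurements, with probability at least $1-\exp(-n\kappa_0^2/32)$.

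We finally justify claim (ii) of the Introduction. Let $k=m$ and $n\ge8$. With probability $1/2$, let $X$ have i.i.d.\ standard Gaussian entries. With probability $4/n$, let $X=m\sqrt{n/8}\,e_je_l^\top$ for a uniformly chosen pair $(j,l)$. Otherwise, let $X=0$. This design is isotropic and satisfies Assumption~\ref{as:sb} with absolute constants. With probability at least $1-e^{-4}$, the sample contains a matrix of the second kind. Given such a sample, some entry of $n^{-1}\sum_i\xi_iX_i$ is centered Gaussian with standard deviation at least $\sigma m/\sqrt{8n}$. The median of the spectral norm is therefore at least $\sigma m/(6\sqrt n)$. Any $\lambda$ above this median has $\lambda^2\ge\sigma^2m^2/(36n)$, which is the rate for an unstructured matrix. Theorem~\ref{th:main} gives $\sigma^2sm/n$ for the same design.

\subsection{Orthogonally invariant sets}

For the $\ell_1$ norm, the compatibility factor is bounded in \cite{BLT} by means of unconditionality and logarithmically many moments. If the symmetry is invariance under orthogonal matrices on both sides, then two moments are enough. Let $\ell^*(T)=\E\sup_{B\in T}\inr{G,B}$, where $G\in H$ has i.i.d.\ standard Gaussian entries.

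\begin{corollary}
Let $X$ be isotropic and satisfy Assumption~\ref{as:sb}. Let $T$ be a nonempty subset of the Frobenius unit sphere such that $O_1TO_2=T$ for all orthogonal $O_1,O_2$. There is a constant $C_4$, depending only on $\beta_0$ and $\kappa_0$, such that for $n\ge C_4\ell^*(T)^2$ we have
$$\bP\Big(\inf_{B\in T}\|\bX B\|_n\ge\beta_0\sqrt{\kappa_0/8}\Big)\ge1-\exp(-n\kappa_0^2/8).$$
\end{corollary}

\begin{proof}
Assume that $k\le m$. Let $B\in T$ have singular values $s_1\ge\dots\ge s_k$. The Gram--Schmidt procedure, applied to the rows $G_j$ of $G$, gives orthonormal vectors $w_j$ such that $\inr{G_j,w_j}$ has the $\chi$ distribution with $m-j+1$ degrees of freedom. The matrix $\sum_js_je_jw_j^\top$ belongs to $T$. By Chebyshev's sum inequality,
$$\ell^*(T)\ge\sqrt{2/\pi}\sum_{j=1}^ks_j\sqrt{m-j+1}\ge\sqrt{2/\pi}\cdot\tfrac23\sqrt m\,\|B\|_*\ge\tfrac12\sqrt m\,\|B\|_*.$$
Thus $\|B\|_*\le2\ell^*(T)/\sqrt m$ on $T$. Since $\|B\|_*\ge1$, we also have $d\le8\ell^*(T)^2$. Now apply Theorem~\ref{th:re} with $v=\sqrt m$.
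\end{proof}

\subsection{Matrix completion}

Let the $X_i$ be i.i.d.\ copies of $X$, where $X=e_je_l^\top$ with probability $\pi_{jl}$. This design does not satisfy the small ball assumption with useful constants, but Proposition~\ref{prop:noise} still applies. Let $\bB$ be the set of matrices with entries in $[-b,b]$. The estimator \eqref{eq:est} is then the one studied in \cite{Klopp14}, where the bound contains a factor $\log d$. Bounds without this factor are known for other procedures and sampling models \cite{KMO,Klopp15}. We remove it for \eqref{eq:est} at every sample size.

\begin{theorem}
Assume that $\pi_{jl}\ge1/(Lkm)$ for all $j,l$, and that all row and column sums of $(\pi_{jl})$ are at most $L/\min(k,m)$, where $L\ge1$. Let $\vf=\bX A^*$, where $A^*\in\bB$ has rank at most $s$ and $s\ge1$. Let
$$\lambda=6400\max(\sigma,b)\sqrt{\frac L{n\min(k,m)}}.$$
Then, for every $n\ge1$,
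$$\frac{\E\|\hat A-A^*\|_{Fr}^2}{km}\le CL^3\max(\sigma,b)^2\,\frac{s(k+m)}n.$$
\end{theorem}

\begin{proof}
Assumption~\ref{as:var} holds with $v^2=L/\min(k,m)$. Also, $\E\inr{X,U}^2\ge\gamma\|U\|_{Fr}^2$ for all $U$, with $\gamma=1/(Lkm)$. Define
$$Z=\sup_{U\in\bB-A^*}\Big(\E\inr{X,U}^2-2\|\bX U\|_n^2-\lambda\|U\|_*\Big).$$
For $U=\hat A-A^*$, inequality \eqref{eq:well} gives $\gamma\|U\|_{Fr}^2\le Z+4\lambda\sqrt{2s}\|U\|_{Fr}+2\nu_{\lambda/4}^2$. Hence
\begin{equation}\label{eq:mc}
\gamma\|\hat A-A^*\|_{Fr}^2\le2Z+32\lambda^2s/\gamma+4\nu_{\lambda/4}^2.
\end{equation}

To bound $\E Z$, introduce an independent copy $\bX'$ of the design and write
$$\|\bX'U\|_n^2-2\|\bX U\|_n^2=\tfrac32\big(\|\bX'U\|_n^2-\|\bX U\|_n^2\big)-\tfrac12\big(\|\bX'U\|_n^2+\|\bX U\|_n^2\big).$$
Jensen's inequality and symmetrization yield
$$\E Z\le\E\sup_{U\in\bB-A^*}\Big(\frac3n\sum_i\epsilon_i\inr{X_i,U}^2-\|\bX U\|_n^2-\lambda\|U\|_*\Big).$$
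The contraction inequality remains valid when an arbitrary function of $U$ is added inside the supremum \cite[Theorem 7]{MZ}. The map $t\mapsto t^2$ is $4b$-Lipschitz on $[-2b,2b]$, so we may replace $\inr{X_i,U}^2$ by $4b\inr{X_i,U}$ in the first sum. By Jensen's inequality, we may then replace $\epsilon_i$ by $\sqrt{\pi/2}\,g_i$. The first term becomes $\frac2n(\vxi')^\top\bX U$, where $\vxi'$ is a Gaussian noise of level $6b\sqrt{\pi/2}\le8b$.

Let $\nu'_{\lambda/2}$ be defined from $\vxi'$. By \eqref{eq:noise}, the supremum is at most $(\nu'_{\lambda/2})^2$. Since $\lambda/2\ge400\cdot8bv/\sqrt n$, Proposition~\ref{prop:noise}(ii) gives $\E Z\le Cb^2d/n$. It also gives $\E\nu_{\lambda/4}^2\le C\sigma^2d/n$. Take expectations in \eqref{eq:mc} and multiply by $L$ to conclude.
\end{proof}

For uniform sampling, $\sigma\asymp b$ and $n\ge s\max(k,m)$, this matches the minimax lower bound of \cite{KLT}.

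\end{document}
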